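# A Sharp Width–Time Tradeoff for Over-parameterized Exponential Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Mahadevan and Song gave a convergence guarantee for gradient descent on two-layer networks with exponential activation. Their width $m$ and iteration count $T$ are polynomial in the sample size $n$ and in $1/\lambda$, where $\lambda$ is the least eigenvalue of the neural tangent kernel. For $n$ equally spaced points on a circle, both are $\exp(\Omega(n\log n))$. We determine how far such guarantees can be improved.

We keep their network $\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle)$ and their paired Gaussian initialization, and we optimize over all initialization variances and all stable step sizes, adaptive ones included. On the circle, for $\log n\ll\log m\ll n^2/\log n$, the best iteration count satisfies
$$\log m\cdot(\log T)^2=(1+o(1))\,n^2\log n .$$

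Hence the least total cost is $mT=\exp\big(((27/4)^{1/3}+o(1))\,n^{2/3}\log^{1/3}n\big)$. For nets of the sphere in dimension $d=o(\log n)$, we determine the tradeoff up to absolute constants in the exponent, and the cost is always superpolynomial.

## 1 Introduction

Attention layers exponentiate inner products. Motivated by this, Gao, Mahadevan and Song [GMS23] studied two-layer networks whose activation is $\exp$. Their theorem uses $\lambda^{-2}n^{2+o(1)}$ neurons and as many gradient steps, up to logarithmic factors, to fit $n$ bounded labels. This looks like the bound known for ReLU [MOSW22].

The difference is hidden in $\lambda$. For ReLU, $1/\lambda$ is polynomial when the lines spanned by the inputs are polynomially separated [PSG20]. For $\exp$, with unit inputs and standard Gaussian weights, the kernel has entries $te^{1+t}$, where $t=\langle x_i,x_j\rangle$. On the vertices of a regular $n$-gon, truncating the Taylor series at degree $\lfloor n/2\rfloor-1$ gives a singular matrix. Thus $\lambda\le\exp(-\Omega(n\log n))$.

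This does not show that training must be expensive. A narrower network might move far from its initialization. A different variance changes the kernel, and the step sizes can be tuned. So we ask:

> *With every hyperparameter chosen optimally, how many neurons and steps does exponential regression need on evenly spread inputs?*

We answer this question for stable gradient descent.

### 1.1 Our Results

The initial weights are paired samples from $\mathcal N(0,\sigma^2I_d)$. Stable runs are defined in Definition 5.2. They include all runs in which the loss stays within a constant factor of its initial value and each step size is at most a constant over the top eigenvalue of the current Gram matrix. Below, $c_0$ and $C_0$ are absolute constants.

**Theorem 1.1** (Main result, informal version of Theorems 7.1 and 7.2). *Suppose that*

- *the $n$ inputs form a $\Delta$-net of $\mathbb S^{d-1}$ (Definition 4.1), with $\Delta$ small;*
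- *$\log m\le c_0d^2/(\Delta^2\log n)$;*
- *$T$ is the least number of steps in which some $\sigma$ and some stable step-size rule reach $\|F(T)-y\|_2^2\le0.1$ with probability $0.9$, for each $y\in[-1,1]^n$.*

*Then:*

- *Part 1. $\log T=\Omega\big(\frac d\Delta\sqrt{\log n/\log(mn)}\big)$.*
- *Part 2. If $m\ge n^{C_0}$, a constant step size attains this order.*
- *Part 3. On the regular $n$-gon, if $\log n\ll\log m\ll n^2/\log n$, then $\log T=(1+o(1))\,n\sqrt{\log n/\log m}$.*

At the largest width allowed here, $T$ has become polynomial in $n$.

**Corollary 1.2.** *Over all widths, the least value of $\log(mT)$ is $\Theta\big((d^2\Delta^{-2}\log n)^{1/3}\big)$, which is $\omega(\log n)$ as $\Delta\to0$. On the regular $n$-gon it is $\big((27/4)^{1/3}+o(1)\big)\,n^{2/3}\log^{1/3}n$.*

The lower bound holds for random sign labels and does not assume that the weights stay near their initial values. For a constant step size, no assumption on its size is needed if the loss never exceeds its initial value (Theorem 7.3). So it limits every guarantee of the form given in [GMS23]. We make no claim about runs that satisfy neither hypothesis.

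## 2 Related Work

### 2.1 Training wide networks

**Convergence.** Linear convergence near initialization goes back to [DZPS19]. The width was reduced in [SY19, MOSW22], and we use the paired initialization of [MOSW22], as [GMS23] does. Softmax networks are treated in [CLSS24]. These guarantees all depend polynomially on the inverse of a least kernel eigenvalue. Our Lemma 9.2 is the usual argument from this line of work.

**Slow training.** The closest work is by Panigrahi, Shetty and Goyal [PSG20]. For $\tanh$ at a standard initialization scale, they show that the least eigenvalue is at most $\exp(-\Omega(n^{1/(2d)}))$ when $d=O(\log^{0.75}n)$. They deduce slow training for very wide networks with very small steps, and leave larger learning rates open. Belkin [Bel18] uses approximation theory to obtain related limits for smooth kernels. Our bounds, for $\exp$, cover narrow networks, all variances and all stable steps, and they are attained.

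### 2.2 Approximation and sampling

**Polynomials.** Chebyshev approximation of the exponential is classical. See [AA22] for sharp degree bounds and [AS23] for their use in attention.

**Sampling.** Lemma 6.3 uses barycentric spanners [AK04] and a leave-one-out argument in the spirit of [CLM+15].

**Roadmap.** Section 3 explains the proofs. Sections 4 and 5 give tools and definitions. Section 6 studies the Gram matrix at initialization. Section 7 proves the main theorems, using the estimates for weights and loss in Sections 8 and 9.

## 3 Technique Overview

**Two sources of ill-conditioning.** Consider the circle, and let $R\approx\sigma\sqrt{2\log m}$ be the largest initial norm. A neuron of norm $R$ is smooth, and its energy at frequency $n/2$ is damped by $\exp(-n^2/(4R))$. This favors large $R$.

On the other hand, a Gram matrix of full rank needs order $n$ neurons. The $n$-th largest Gaussian norm is about $R-R\log n/(2\log m)$, and the activation exponentiates this gap. This favors small $R$. The logarithm of the condition number is about
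$$\frac{n^2}{4R}+\frac{R\log n}{\log m},$$
whose minimum is $n\sqrt{\log n/\log m}$.

**Attaining the bound.** At the optimum, the empirical kernel is exponentially smaller than its expectation, so concentration is unavailable. We instead show that the neurons in an outer shell reconstruct most neurons on one sphere, with bounded coefficients.

**Following the trajectory.** If the initial Gram matrix is large, stable steps barely move the weights, and its condition number controls the time. If it is small, the weights may travel far. However, stable steps shrink exponentially as the neurons grow, so the network remains close to a low-degree polynomial.

## 4 Preliminary

### 4.1 Notations

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The sphere carries its uniform probability measure.

Constants in $O,\Omega,\Theta$ are absolute. The notation $o(\cdot)$ refers to $\Delta\to0$, uniformly in $d\ge2$. We assume throughout that $\Delta$ is small enough, depending only on the stability constant $\Lambda$ below.

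### 4.2 Data points

**Definition 4.1.** Points $x_1,\dots,x_n\in\mathbb S^{d-1}$ form a *$\Delta$-net* if

- $\|x_i-x_j\|\ge\Delta$ for $i\ne j$;
- each point of the sphere is within distance $\Delta$ of some $x_i$;
- each closed hemisphere contains at least $n/4$ of the points.

Any maximal centrally symmetric $\Delta$-separated set is an example. So is the regular $n$-gon, with $d=2$ and $\Delta=2\sin(\pi/n)$. The inputs always form a $\Delta$-net in what follows.

**Fact 4.2.** *A cap of Euclidean radius $\Delta$ has measure at least $1/n$, and $2\Delta^{1-d}\le n\le(3/\Delta)^d$. In particular, $d=o(\log n)$ and $\log n=o(d/\Delta)$.*

*Proof.* The $n$ caps centered at the inputs cover the sphere. Each is a graph over a ball of radius at most $\Delta$, and is less steep than the hemisphere over that ball. So its measure is at most $\Delta^{d-1}/2$. The upper bound on $n$ follows by packing balls of radius $\Delta/2$. ∎

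### 4.3 Initial weights

**Definition 4.3.** Let $m=2p$ and $\sigma>0$. Draw $g_1,\dots,g_p$ independently from $\mathcal N(0,I_d)$. Put $w_{2j-1}(0)=w_{2j}(0)=\sigma g_j$, with signs $a_{2j}=-a_{2j-1}\in\{-1,1\}$.

### 4.4 Basic algebra

**Fact 4.4.** *For $\rho\ge0$ and an integer $k\ge1$, there is a polynomial $A_{\rho,k}$ of degree less than $k$, continuous in $\rho$, such that*
$$|e^{\rho t}-A_{\rho,k}(t)|\le2\exp(\rho\cosh s-sk)\qquad\text{for all }|t|\le1,\ s\ge0 .$$

*Proof.* The modified Bessel functions $I_q(\rho)\ge0$ satisfy $e^{\rho\cos\omega}=I_0(\rho)+2\sum_{q\ge1}I_q(\rho)\cos q\omega$ and $\sum_{q\in\mathbb Z}I_{|q|}(\rho)e^{sq}=e^{\rho\cosh s}$. Keep the terms $q<k$ of the first series, and bound its tail by the second. ∎

Let $\Pi_k$ be the space of polynomials of degree at most $k$ restricted to the sphere, and let $D_k=\dim\Pi_k$.

**Fact 4.5** (Parts 1 and 2: [AH12]; Part 3: [Amo74]).

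- *Part 1. $D_k\le2\binom{k+d-1}{d-1}\le2\big(e+\frac{ek}{d-1}\big)^{d-1}$, and $\|f\|_\infty^2\le D_k\|f\|_{L^2}^2$ for $f\in\Pi_k$.*
- *Part 2 (Funk–Hecke). For a spherical harmonic $Y$ of degree $q$, we have $\int e^{\rho\langle\theta,x\rangle}Y(\theta)\,d\theta=\beta_q(\rho)Y(x)$, where $\beta_q(\rho)=\Gamma(d/2)(2/\rho)^{d/2-1}I_{q+d/2-1}(\rho)$.*
- *Part 3. For $\nu\ge1$ and $\rho>0$, we have $I_\nu(\rho)/I_{\nu-1}(\rho)\ge\rho/(\nu+\sqrt{\nu^2+\rho^2})\ge e^{-\nu/\rho}$.*

**Lemma 4.6.** *There are integers $k_-,k_+=\Theta(d/\Delta)$, with $k_+\le10d/\Delta$, such that:*

- *Part 1. $V_0:=\{u\in\mathbb R^n:\sum_iu_iQ(x_i)=0\text{ for all }Q\in\Pi_{k_-}\}$ has dimension at least $n/\log n$.*
- *Part 2. For each $i$, some $Q_i\in\Pi_{k_+}$ has $\|Q_i\|_\infty=Q_i(x_i)=1$ and $\sum_{j\ne i}|Q_i(x_j)|\le1/2$.*
- *Part 3. $D_{4k_+}\le n^2$.*

*On the $n$-gon we may take $k_\pm=(1+o(1))n/2$, with $D_{4k_+}\le4n+1$.*

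*Proof.* Take $k_-=\lfloor(d-1)/(10\Delta)\rfloor$, $b=\lceil4/\Delta\rceil$ and $k_+=2db$. Facts 4.2 and 4.5 give $D_{k_-}\le2(2\Delta)^{1-d}\le n/2$ and $D_{4k_+}\le2(81e/\Delta)^{d-1}\le n^2$. This proves Parts 1 and 3.

Let $\omega$ be the angle between $x$ and $x_i$, and set
$$Q_i(x)=\Big(\frac{\sin((b+1/2)\omega)}{(2b+1)\sin(\omega/2)}\Big)^{2d}.$$
This is a polynomial of degree $k_+$ in $\langle x,x_i\rangle$, bounded by $\min\{1,(b\|x-x_i\|)^{-2d}\}$. By packing, at most $(5\cdot2^l)^d$ inputs lie within distance $2^{l+1}\Delta$ of $x_i$. So the sum in Part 2 is at most $\sum_{l\ge0}(5\cdot2^l)^d(4\cdot2^l)^{-2d}<1/2$.

On the circle, $D_k=2k+1$. For the $n$-gon take $k_-=\lfloor(n-1-n/\log n)/2\rfloor$, $k_+=\lfloor n/2\rfloor$ and $Q_i=\frac1n\sum_{-n/2<q\le n/2}\cos q\omega$. ∎

### 4.5 Probability tools

**Fact 4.7.** *Let $\Psi(z)=\Pr[\|g_1\|>z]$ and $h=-\Psi'/\Psi$. For $z>0$,*
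$$z-d/z\le h(z)\le z,\qquad\Psi(z)\ge e^{-z^2/2},\qquad\Psi(\sqrt d+z)\le e^{-z^2/2}.$$

*Proof.* We have $1/h(z)=\int_0^\infty(1+t/z)^{d-1}e^{-zt-t^2/2}\,dt$. The bounds on $h$ follow from $1+t/z\le(1+t/z)^{d-1}\le e^{dt/z}$. Integrating $h(z)\le z$ gives the second claim. The third is Gaussian concentration. ∎

Put $S:=\sqrt d+\sqrt{2\log(mn)}$. Then $p\Psi(S)\le1/n$ and $S^2=(2+o(1))\log(mn)$.

## 5 Problem Formulation

**Definition 5.1.** The predictions are $F_i(W)=\sum_{r=1}^ma_r\exp(\langle w_r,x_i\rangle)$. Let $J(W)\in\mathbb R^{n\times md}$ be their Jacobian, $G=JJ^\top$ the Gram matrix, and $M=\|J\|_F$. Gradient descent is
$$W(t+1)=W(t)-\eta_tJ(t)^\top(F(t)-y),$$
where $F(t)$ stands for $F(W(t))$, and likewise for $J,G,M$. Pairing gives $F(0)=0$.

In the notation of [GMS23], $G=mH$. With $\phi_u(w):=\sum_iu_ie^{\langle w,x_i\rangle}$, we have
$$u^\top Gu=\sum_r\|\nabla\phi_u(w_r)\|^2,\qquad M^2=\sum_{r,i}e^{2\langle w_r,x_i\rangle}.$$

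**Definition 5.2.** Fix a constant $\Lambda\ge2$. A run of $T$ steps is *$\Lambda$-stable* if
$$\eta_t\,\|G(t)\|\,\|F(t)-y\|\le\Lambda\sqrt n\qquad\text{for all }t<T.$$
The numbers $\eta_t\ge0$ may depend arbitrarily on the data and the initialization.

**Definition 5.3.** A width is *admissible* if $\log m\le c_0d^2/(\Delta^2\log n)$, where $c_0\le1$ is a small absolute constant. Put
$$\tau_*:=\frac d\Delta\sqrt{\frac{\log n}{\log(mn)}}.$$
The *sharp regime* is the regular $n$-gon with $\log n\ll\log m\ll n^2/\log n$.

By Fact 4.2, admissible widths have $\tau_*\ge(2c_0)^{-1/2}\log n$. In the sharp regime, $\tau_*\gg\log n$.

## 6 Initialization and Perturbation

Section 6.1 collects deterministic estimates. Section 6.2 shows that every variance gives an ill-conditioned Gram matrix. Sections 6.3 and 6.4 show that one variance matches this bound.

### 6.1 Deterministic tools

**Lemma 6.1.**

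- *Part 1. $M^2/n\le\|G\|\le M^2$, $\|G\|\ge n/(4d)$, and $M^2\ge\sum_re^{(2-\Delta^2)\|w_r\|}$.*
- *Part 2. If $\|W'-W\|_F\le\xi$, then $e^{-\xi}\le M(W')/M(W)\le e^\xi$.*
- *Part 3. If $\|W(t)-W(0)\|_F\le\xi\le1/2$, then $\|G(t)-G(0)\|\le6\xi M(0)^2$. If $W(t+1)$ is also within $\xi$ of $W(0)$, then*
$$F(t+1)-F(t)=-\eta_t(G(0)+E_t)(F(t)-y),\qquad\|E_t\|\le6\xi M(0)^2.$$
- *Part 4. For unit $u\in V_0$ and any $s\ge0$, $\|\nabla\phi_u(w)\|^2\le4n\exp(2\|w\|\cosh s-2sk_-)$.*

*Proof.* **Part 1.** The first claim holds because $M^2=\operatorname{tr}G$. The block of $J$ belonging to one neuron has rank at most $d$, and its squared Frobenius norm is at least $n/4$ by the hemisphere condition. This gives the second claim. For the third, each $w_r$ has an input with $\langle w_r,x_i\rangle\ge(1-\Delta^2/2)\|w_r\|$.

**Parts 2 and 3.** Moving by $\xi$ multiplies each entry of $J$ by a number in $[e^{-\xi},e^\xi]$. This proves Part 2. It also gives $\|J(W)-J(0)\|_F\le2\xi M(0)$ on the ball of radius $\xi\le1/2$ about $W(0)$. Let $\bar J$ be the average of $J$ over the segment from $W(t)$ to $W(t+1)$. Then $F(t+1)-F(t)=-\eta_t\bar JJ(t)^\top(F(t)-y)$. Expanding $\bar JJ(t)^\top$ and $J(t)J(t)^\top$ around $J(0)$ proves Part 3.

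**Part 4.** For a unit vector $v$, we have $\langle v,\nabla\phi_u(w)\rangle=\sum_iu_i\langle v,x_i\rangle e^{\langle w,x_i\rangle}$. Replacing the exponential by its approximation of degree less than $k_-$ makes this sum zero. Now use Fact 4.4 and $\|u\|_1\le\sqrt n$. ∎

### 6.2 Every variance is ill-conditioned

For an admissible width, define
$$N=\Big\lfloor\frac n{2d\log n}\Big\rfloor,\quad\gamma=\frac{\log(N/\log^2n)}{S^2},\quad s=\min\{0.01,\sqrt{2(\gamma-\Delta^2)}\},\quad\tau=2sk_-.$$
We have $2\gamma=(1+o(1))\log n/\log(mn)$ and $\gamma/\Delta^2=\Theta(\tau_*^2/d^2)\to\infty$. Therefore
$$\tau=\Theta(\tau_*),\qquad\text{and}\qquad\tau=(1+o(1))\,n\sqrt{\log n/\log m}\ \text{ in the sharp regime.}\tag{1}$$
We take $c_0$ small enough that $\tau\ge12\log n$.

**Lemma 6.2.** *Let $m$ be admissible and let $\sigma>0$ be arbitrary. With probability $1-o(1)$, there is a subspace $V\subset V_0$, determined by $W(0)$, such that*

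- *$\dim V\ge\frac12\dim V_0$;*
- *$u^\top G(0)u\le n^3e^{-\tau}\|G(0)\|$ for all unit $u\in V$.*

*Proof.* Order the pairs so that the norms $z_j=\|g_j\|$ decrease. Then $U_j=\Psi(z_j)$ are the increasing order statistics of $p$ uniform variables. A union bound over subsets and the Chernoff bound give, respectively,
$$\Pr\Big[U_j<\frac j{p\log n}\Big]\le\Big(\frac e{\log n}\Big)^j,\qquad\Pr\Big[U_j>\frac{j\log n}p\Big]\le n^{-j/8}.$$
With probability $1-o(1)$, none of these events occurs and $z_1\le S$. Then, for every $j\le p/N$,
$$\log\frac N{\log^2n}\le\log\frac{U_{Nj}}{U_j}=\int_{z_{Nj}}^{z_j}h(z)\,dz\le S^2\log\frac{z_j}{z_{Nj}},$$
where the last step uses $h(z)\le z\le S^2/z$. Thus $z_{Nj}\le e^{-\gamma}z_j$. Since $\cosh s\le e^{s^2/2}\le e^{\gamma-\Delta^2}$,
$$2z_{Nj}\cosh s\le(2-\Delta^2)z_j.\tag{2}$$

Let $V$ consist of the $u\in V_0$ with $\nabla\phi_u(\sigma g_j)=0$ for all $j\le\min\{N,p\}$. These are at most $dN\le\frac12\dim V_0$ linear conditions. For unit $u\in V$,
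$$\begin{aligned}u^\top G(0)u&\le8ne^{-\tau}\sum_{j>N}e^{2\sigma z_j\cosh s}\\&\le8nNe^{-\tau}\sum_je^{(2-\Delta^2)\sigma z_j}\\&\le4n^2Ne^{-\tau}\|G(0)\|.\end{aligned}$$
The first step is Part 4 of Lemma 6.1. The second groups the indices into blocks of length $N$ and applies (2). The third is Part 1 of Lemma 6.1. Finally, $4N\le n$. ∎

### 6.3 Neurons in a shell

In Sections 6.3 and 6.4, write $k=k_+$, $D=D_{4k}$ and $N_+=2D\lceil\log_2(2Dn)\rceil$. Thus $N_+\le n^3$, and $N_+=n^{1+o(1)}$ on the $n$-gon.

**Lemma 6.3.** *Suppose that*

- *$4k\le R\le k^2/(2\log n)$;*
- *$w_1,\dots,w_{N_+}$ are independent samples from a rotation-invariant law on $\{R\le\|w\|\le2R\}$.*

*Then, with probability at least $1-1/n$, every $u\in\mathbb R^n$ satisfies*
$$\sum_j\|\nabla\phi_u(w_j)\|^2\ge n^{-11}\exp\big(2R-(k+d)^2/R\big)\|u\|^2 .$$

*Proof.* The $l$-th partial derivative of $\phi_u$ is $\phi_{u^{(l)}}$, where $u^{(l)}_i=u_ix_{i,l}$ and $\sum_l\|u^{(l)}\|^2=\|u\|^2$. So it suffices to prove the same bound for $\sum_j\phi_u(w_j)^2$, for all unit $u$. Put $\mu=n^{-3}\exp(-(k+d)^2/(2R))$.

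**Step 1: size on a sphere.** Let $\rho\in[R,2R]$. We have $R\Delta^2\le50d^2/\log n\le\log n$. Integrating over one cap gives $\beta_0(\rho)\ge n^{-1}e^{\rho(1-\Delta^2/2)}\ge n^{-2}e^\rho$. Part 3 of Fact 4.5 then gives
$$\beta_q(\rho)\ge\beta_0(\rho)e^{-q(q+d-1)/(2\rho)}\ge n\mu e^\rho\qquad\text{for }q\le k.$$

Choose $i$ maximizing $|u_i|$. Expand $Q_i=\sum_{q\le k}Y_q$ in spherical harmonics, and put $\widetilde Q=\sum_qY_q/\beta_q(\rho)$. By Funk–Hecke and Lemma 4.6,
$$\Big|\int\phi_u(\rho\theta)\widetilde Q(\theta)\,d\theta\Big|=\Big|\sum_ju_jQ_i(x_j)\Big|\ge\frac1{2\sqrt n}.$$
Since $\|\widetilde Q\|_{L^2}\le1/(n\mu e^\rho)$, we obtain
$$\|e^{-\rho}\phi_u(\rho\,\cdot)\|_{L^2}\ge\mu.\tag{3}$$

**Step 2: truncation.** For $w=\rho\theta$ in the shell, define
$$\psi_w(x)=e^{-\rho}A_{\rho,4k}(\langle\theta,x\rangle),\qquad f_u(w)=\sum_iu_i\psi_w(x_i).$$
Both $\psi_w$ and $\theta\mapsto f_u(\rho\theta)$ lie in $\Pi_{4k}$. Apply Fact 4.4 with parameter $4k/\rho\le1$, using $\cosh t\le1+0.55t^2$ on $[0,1]$. This gives
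$$|f_u(w)-e^{-\|w\|}\phi_u(w)|\le2\sqrt n\,e^{-3.6k^2/R}\le\mu/(8D).\tag{4}$$
The last step uses $(k+d)^2\le1.2k^2$, $k^2/R\ge2\log n$ and $D\le n^2$.

**Step 3: covering.** Say that a set of neurons *covers* $w$ if $\psi_w$ is a linear combination of at most $D$ of their functions $\psi$, with coefficients in $[-1,1]$.

From any finite family in $\Pi_{4k}$, choose a basis of its span with maximum volume. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. So among $2D+1$ samples, at least $D+1$ are covered by the others. By exchangeability, a batch of $2D$ samples covers a fresh sample with probability at least $1/2$.

Averaging over the norm of the fresh sample gives a deterministic $\rho\in[R,2R]$ such that a batch covers $\rho\theta$, for uniform $\theta$, with probability at least $1/2$. By rotation invariance, the same holds for each fixed $\theta$.

Our samples form $\lceil\log_2(2Dn)\rceil$ independent batches. So each $\rho\theta$ is uncovered with probability at most $1/(2Dn)$. By Markov's inequality, with probability at least $1-1/n$ the uncovered directions have measure at most $1/(2D)$. This event does not depend on $u$.

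**Step 4: conclusion.** By Part 1 of Fact 4.5, the uncovered directions carry at most half of $\|f_u(\rho\,\cdot)\|_{L^2}^2$. By (3) and (4), some covered point therefore has $|f_u|\ge\mu/2$. Hence $|f_u(w_j)|\ge\mu/(2D)$ for some $j$. Using (4) again, $|\phi_u(w_j)|\ge e^R\mu/(4D)$. Square this inequality and use $D\le n^2$. ∎

### 6.4 The optimal variance

**Lemma 6.4.** *Suppose that*

- *$m$ is admissible and $m\ge n^{C_0}$;*
- *$\sigma=k/\sqrt{2\log n}$.*

*Then there are deterministic $\lambda_-,\lambda_+$, with ratio $\kappa=\lambda_+/\lambda_-$, such that:*

- *Part 1. With probability $1-o(1)$, $\lambda_{\min}(G(0))\ge\lambda_-$ and $M(0)^2\le\lambda_+$.*
- *Part 2. $\log\kappa=O(\tau_*)$. In the sharp regime, $\log\kappa\le(1+o(1))\,n\sqrt{\log n/\log m}$.*
- *Part 3. $\sqrt{\lambda_+}\ge48\sqrt n\,\kappa^2$.*

*Proof.* Define $S_-$ and $S_+$ by $p\Psi(S_-)=2N_+$ and $p\Psi(S_+)=1/\log n$. Fact 4.7 gives
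$$2\log\frac p{2N_+}\le S_-^2\le S_+^2\le S^2,\qquad S_+-S_-\le\frac{\log(2N_+\log n)}{S_--d/S_-}.\tag{5}$$
For large $C_0$, we have $S_\pm=\Theta(\sqrt{\log m})$, $S_+\le2S_-$ and $R:=\sigma S_-\ge4k$. For small $c_0$, we have $S\le\sigma$, so $R\le k^2/(2\log n)$. Set
$$\lambda_-=n^{-11}\exp(2R-(k+d)^2/R),\qquad\lambda_+=2ne^{2\sigma S_+}.$$

**Part 1.** The number of $j$ with $\|g_j\|\in[S_-,S_+]$ is binomial with mean $2N_+-1/\log n$. It is at least $N_+$ with probability $1-o(1)$. Condition on the set of these indices and apply Lemma 6.3 to the first $N_+$ of them. This bounds the least eigenvalue.

With probability at least $1-1/\log n$, no $\|g_j\|$ exceeds $S_+$. Also, $h(z)\le z$ and $S_+\le\sigma$ imply $p\Psi(S_+-t)\le e^{\sigma t}/\log n$ for $t\ge0$. Hence
$$\mathbb E\sum_je^{2\sigma\|g_j\|}\mathbf 1_{\|g_j\|\le S_+}\le e^{2\sigma S_+}\int_0^\infty2\sigma e^{-2\sigma t}\,p\Psi(S_+-t)\,dt\le\frac{2e^{2\sigma S_+}}{\log n}.$$
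Markov's inequality gives $M(0)^2\le\lambda_+$ with probability $1-o(1)$.

**Part 2.** We have
$$\log\kappa=2\sigma(S_+-S_-)+\frac{(k+d)^2}{\sigma S_-}+O(\log n).$$
By (5), each term is $O(\tau_*)$, with constants independent of $C_0$. In the sharp regime, $S_-^2=(2+o(1))\log m$ and $N_+=n^{1+o(1)}$. Each of the first two terms is then at most $(1+o(1))k\sqrt{\log n/\log m}$, and the third is negligible. Recall that $k=\lfloor n/2\rfloor$ there.

**Part 3.** We have $\frac12\log\lambda_+\ge R=\Omega(\tau_*\log m/\log n)=\Omega(C_0\tau_*)$, whereas $\log(48\sqrt n\kappa^2)=O(\tau_*)$. Take $C_0$ large. ∎

## 7 Convergence

We now state the formal results and derive them from the lemmas of Sections 6, 8 and 9.

### 7.1 Main results

**Theorem 7.1** (Upper bound). *Suppose that*

- *$m,\sigma,\lambda_+$ and $\kappa$ are as in Lemma 6.4;*
- *$\eta_t=1/\lambda_+$ for all $t$.*

*Then, with probability $1-o(1)$, the following holds for every $y\in[-1,1]^n$. The run is $2$-stable, its loss is nonincreasing, and $\|F(T)-y\|^2\le\epsilon$ whenever $T\ge\kappa\log(n/\epsilon)$.*

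*Proof.* Combine Lemmas 6.4 and 9.2. ∎

**Theorem 7.2** (Lower bound). *Suppose that*

- *$m$ is admissible and $\sigma>0$ is arbitrary;*
- *$y$ is uniform on $\{-1,1\}^n$, independently of the initialization.*

*Then, with probability $1-o(1)$, every $\Lambda$-stable run of $T\le e^\tau/n^6$ steps has*
$$\|F(T)-y\|^2\ge\frac n{5\log n}.$$

*Proof.* Condition on an initialization satisfying Lemma 6.2, and take $P$ from Lemma 9.1. It is injective on $V$, so its rank $r$ is at least $n/(2\log n)$. The variable $\|Py\|^2$ has mean $r$ and variance $2\sum_{i\ne j}P_{ij}^2\le2r$. It is therefore at least $r/2$ with probability $1-o(1)$. Finally, $\|F(T)-y\|\ge\|Py\|-1/n$. ∎

Theorem 1.1 follows from these two theorems, Eq. (1) and Part 2 of Lemma 6.4.

### 7.2 Constant steps of any size

**Theorem 7.3.** *Let $m$ be admissible, and let $\sigma>0$ and the constant step size $\eta>0$ be arbitrary. Suppose that for each $y\in[-1,1]^n$, with probability at least $0.9$, both of the following hold:*

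- *$\|F(t)-y\|\le\|y\|$ for all $t\le T$;*
- *$\|F(T)-y\|^2\le0.1$.*

*Then $T>e^\tau/n^6$.*

*Proof.* Clearly $T\ge1$. Assume that $T\le e^\tau/n^6$.

**Bounding the step size.** Let $v$ be an independent uniform unit vector in $\mathbb R^n$, and take $y=\zeta v$. As $\zeta\to0^+$, we have $\|F(1)-y\|/\zeta\to\|(I-\eta G(0))v\|$. By the reverse Fatou lemma, this limit is at most $1$ with probability at least $0.9$. The component of $v$ along a top eigenvector of $G(0)$ has magnitude at least $1/(100\sqrt n)$ with probability at least $0.99$. Thus
$$\Pr[\eta\|G(0)\|\le101\sqrt n]\ge0.89.$$

**Choosing the labels.** Now let $y$ be an independent uniform unit vector in $V_0$. Since $\dim V\ge\frac12\dim V_0\to\infty$, its projection onto $V$ has squared norm at least $0.4$ with probability $1-o(1)$. Fix an outcome where this holds, together with Lemma 6.2, the step-size bound and both hypotheses of the theorem. Such outcomes have probability at least $0.79-o(1)$.

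**Stability.** We prove by induction that $\|W(t)-W(0)\|_F\le e^{-\tau}$ for $t\le T$. Suppose this holds at all $j<t$. Lemma 6.1 gives $\|G(j)\|\le2\|G(0)\|$, so the first $t$ steps are $202$-stable.

If $M(0)\ge e^{3\tau}$, Part 2 of Lemma 8.1 completes the induction step. Otherwise, Part 3 of Lemma 9.1 and $\|F(j)-y\|\le\|y\|$ give
$$\|F(j)\|^2\le2\langle y,F(j)\rangle\le2e^{-12\tau},\qquad\|J(j)^\top y\|\le e^{-14\tau}M(j).$$
So step $j$ has length at most $2e^{-6\tau}\eta M(j)$. Since $M(j)\ge1$, we have $\eta M(j)\le\eta M(j)^2\le202n^{3/2}$. The total length is at most $404n^{3/2}Te^{-6\tau}\le e^{-\tau}$, as required.

The whole run is therefore $202$-stable. Lemma 9.1 gives $\|F(T)-y\|\ge\|Py\|-1/n\ge\sqrt{0.4}-o(1)$, a contradiction. ∎

### 7.3 Total cost

*Proof of Corollary 1.2.* Put $L_*=(d^2\Delta^{-2}\log n)^{1/3}$. Fact 4.2 gives
$$\log n\ll L_*\ll d^2/(\Delta^2\log n).$$
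So inadmissible widths have $\log m\gg L_*$. For admissible widths, the AM–GM inequality gives $\log(mn)+\Omega(\tau_*)=\Omega(L_*)$, and hence $\log(mT)=\Omega(L_*)$. Taking $\log m\sim L_*$ in Theorem 7.1 matches this.

On the $n$-gon, Part 1 of Theorem 1.1 shows that $\log(mT)=O(L_*)$ forces $\log m=\Theta(L_*)$, which lies in the sharp regime. The function $L+n\sqrt{\log n/L}$ is minimized at $L=(n^2\log n/4)^{1/3}$, where it equals $3L=(27n^2\log n/4)^{1/3}$. ∎

**Remark 7.4** (The spread of the Gaussian norms is essential). Suppose instead that we draw $N_+$ pairs uniformly from the sphere of radius $R=k_+^2/(2\log n)$. Lemma 6.3 gives $\lambda_{\min}(G(0))\ge n^{-O(1)}e^{2R}$, while $M(0)^2\le mne^{2R}$. Since $R\gg\log n$, Lemma 9.2 applies with $\kappa=n^{O(1)}$. Thus a large common norm gives polynomial width and time, which no Gaussian variance achieves with stable steps.

## 8 Induction Part 1: Weights

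**Lemma 8.1.** *Suppose that $m$ is admissible and a run of $T\le e^\tau/n^6$ steps is $\Lambda$-stable. Then:*

- *Part 1. Step $t$ has length at most $\min\{n^2/M(t),\log n\}$.*
- *Part 2. If $M(0)\ge e^{3\tau}$, then $\|W(t)-W(0)\|_F\le e^{-\tau}$ for all $t\le T$.*
- *Part 3. If $M(0)<e^{3\tau}$, then all neurons have norm at most $7\tau$ along the polygonal path through $W(0),\dots,W(T)$.*

*Proof.* **Part 1.** By stability and Part 1 of Lemma 6.1, the length is at most
$$\eta_t\|G(t)\|^{1/2}\|F(t)-y\|\le\frac{\Lambda\sqrt n}{\|G(t)\|^{1/2}}\le\min\Big\{\frac{\Lambda n}{M(t)},\,2\Lambda\sqrt d\Big\}.$$
Now use $d=o(\log n)$.

**Part 2.** Suppose the claim holds up to time $t<T$. Then $M(j)\ge M(0)/2$ for $j\le t$. The first $t+1$ steps have total length at most $2n^2Te^{-3\tau}\le e^{-\tau}$.

**Part 3.** Take a point $W$ on step $t$, and let $t_0\le t$ be the last time with $M(t_0)<e^{3\tau}$. By Part 1,
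$$\|W-W(t_0)\|_F\le\log n+n^2Te^{-3\tau}\le\log(2n).$$
Thus $M(W)\le2ne^{3\tau}$. Part 1 of Lemma 6.1 gives $\|w_r\|\le2\log M(W)\le7\tau$. ∎

## 9 Induction Part 2: Loss

### 9.1 Directions that are not learned

**Lemma 9.1.** *Suppose that $m$ is admissible and the conclusion of Lemma 6.2 holds. There is an orthogonal projection $P$, determined by $W(0)$, such that for all labels and every $\Lambda$-stable run of $T\le e^\tau/n^6$ steps:*

- *Part 1. $\|(I-P)u\|\le n^{-1/2}\|u\|$ for $u\in V$.*
- *Part 2. $\|PF(t)\|\le1/n$ for $t\le T$.*
- *Part 3. If $M(0)<e^{3\tau}$, then $P$ projects onto $V_0$, and for $t\le T$ we have $\|PJ(t)\|\le e^{-14\tau}M(t)$ and $\|PF(t)\|\le e^{-12\tau}$.*

*Proof.* **Case $M(0)\ge e^{3\tau}$.** Let $P$ be the spectral projection of $G(0)$ onto eigenvalues at most $n^4e^{-\tau}\|G(0)\|$. Lemma 6.2 implies Part 1.

By Lemma 8.1, Part 3 of Lemma 6.1 applies with $\xi=e^{-\tau}$. It gives $\|E_t\|\le6ne^{-\tau}\|G(0)\|$ and $\|G(0)\|\le2\|G(t)\|$. Therefore
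$$\begin{aligned}\|P(F(t+1)-F(t))\|&\le\eta_t(n^4+6n)e^{-\tau}\|G(0)\|\,\|F(t)-y\|\\&\le2\Lambda\sqrt n\,(n^4+6n)e^{-\tau}\\&\le n^5e^{-\tau},\end{aligned}$$
where the second step uses stability. Summing from $F(0)=0$ proves Part 2.

**Case $M(0)<e^{3\tau}$.** Let $P$ project onto $V_0$, so Part 1 is immediate. Let $W$ lie on the polygonal path, and let $u\in V_0$ be a unit vector. Apply Part 4 of Lemma 6.1 with parameter $30s\le0.3$:
$$\begin{aligned}\|J(W)^\top u\|^2&\le4ne^{-30\tau}\sum_re^{2\|w_r\|\cosh0.3}\\&\le4ne^{-29\tau}\sum_re^{(2-\Delta^2)\|w_r\|}\\&\le e^{-28\tau}M(W)^2.\end{aligned}$$
The second step uses $2\cosh0.3\le2-\Delta^2+1/7$ and the bound $\|w_r\|\le7\tau$ from Lemma 8.1. The third uses Part 1 of Lemma 6.1 and $4n\le e^\tau$.

Step $t$ has length at most $\log n$, so $M(W)\le nM(t)$ along it. Its length is also at most $n^2/M(t)$. Integrating $PJ$ along the step gives $\|P(F(t+1)-F(t))\|\le n^3e^{-14\tau}$. Summing proves Parts 2 and 3. ∎

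### 9.2 Contraction

**Lemma 9.2.** *Suppose that*

- *$F(0)=0$, $\lambda_{\min}(G(0))\ge\lambda_->0$ and $M(0)^2\le\lambda_+$;*
- *$\sqrt{\lambda_+}\ge48\sqrt n\,\kappa^2$, where $\kappa=\lambda_+/\lambda_-$;*
- *$\eta_t=1/\lambda_+$ and $\|y\|\le\sqrt n$.*

*Then the run is $2$-stable, and $\|F(t+1)-y\|\le(1-\frac1{2\kappa})\|F(t)-y\|$ for every $t$.*

*Proof.* Put $\xi=1/(12\kappa)$. Assume that $W(0),\dots,W(t)$ lie within $\xi$ of $W(0)$ and that the first $t$ steps contract as claimed. Then $M(j)\le2\sqrt{\lambda_+}$ for $j\le t$, so
$$\|W(t+1)-W(0)\|_F\le\frac2{\sqrt{\lambda_+}}\sum_{j\le t}\|F(j)-y\|\le\frac{4\kappa\sqrt n}{\sqrt{\lambda_+}}\le\xi.$$
By Part 3 of Lemma 6.1, the next step multiplies the residual by $I-(G(0)+E_t)/\lambda_+$. This matrix has norm at most $1-1/\kappa+6\xi=1-1/(2\kappa)$, which completes the induction. Finally, $\eta_t\|G(t)\|\le1+6\xi\le2$, so the run is $2$-stable. ∎
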